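# A Thinning Inequality for Dirichlet Weights and the Balance of Generalised Dirichlet Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalised Dirichlet process of Hjort and Ongaro attaches symmetric Dirichlet weights to a zero-truncated Poisson number of atoms. Given the number of clusters, its samples are more balanced than those of the Dirichlet process. We show that without this conditioning the comparison is reversed. For a diffuse base measure, a common strength parameter and every sample size, its cluster sizes stochastically majorise those of the Dirichlet process, and they decrease in this order as the Poisson parameter grows. The proof rests on an inequality valid for any law of the number of atoms. If every atom but one is retained independently with probability $q$, and the Dirichlet parameter is divided by $q$, the sample becomes stochastically more unbalanced. The factor $1/q$ cannot be increased in general.

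## 1. Background and introduction

A familiar objection to the Dirichlet process as a prior for clustering is that it prefers groups of very unequal sizes ([4], [11]). Hjort and Ongaro [5] introduced a generalised Dirichlet process (GDP) with an extra parameter that moderates this preference. Closely related priors are now widely used as mixtures of finite mixtures ([1], [9]).

Their comparison of group sizes holds the number of groups fixed. Our aim is to find out what happens when it is left free, as it is when the prior is used.

We begin with some notation. Let $P_0$ be a diffuse probability measure, $M\ge1$ a random integer and $\tau>0$. We write $\mathrm D(M,\tau)$ for the law of

$$P=\sum_{i=1}^M\beta_i\delta_{\xi_i},\qquad (\beta_1,\dots,\beta_M)\mid M\sim\mathrm{Dir}_M(\tau,\dots,\tau),$$

where the $\xi_i$ are i.i.d. from $P_0$ and independent of the rest. The prior $\mathrm{GDP}(a,\lambda)$ has $\tau=a/\lambda$, with $M$ a Poisson$(\lambda)$ variable conditioned to be positive. Its limit $\mathrm{GDP}(a,\infty)$ is the Dirichlet process with parameter $aP_0$. Taking $M-1$ to be Poisson$(\lambda)$, still with $\tau=a/\lambda$, gives a shifted version $\mathrm S(a,\lambda)$ with the same limit.

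Lowering $\lambda$ at fixed $a$ has two opposite effects. There are fewer atoms, which concentrates the sample, and $\tau$ is larger, which equalises the weights. We prove that the first effect always prevails, for every sample size and every measure of imbalance that respects majorisation.

The closest earlier results are the following.

- In [5, Section 6] it is observed that, given the number of groups, a larger $\tau$ favours balanced configurations. Lee and Sang [6] develop such comparisons for general Gibbs partitions, explicitly restricting them to partitions with equally many groups.
- Remark 1 and Proposition 2 of [5] show that the GDP has a larger variance, and a larger predictive probability of a tie, than the Dirichlet process with the same $a$.
- Within the Dirichlet family, Letac and Piccioni [7] prove that random means decrease in convex order as $a$ grows, and Yu [14] proves the corresponding monotonicity for bandit values.

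We know of no earlier comparison in stochastic majorisation between a GDP and a Dirichlet process, or between GDPs with the same $a$ and different $\lambda$.

Section 2 defines the order. Section 3 proves the thinning inequality, which is the main technical result. In Section 4 it is used to order the GDP family, and Section 5 draws consequences for cluster sizes and mean parameters.

## 2. Ordering configurations of ties

### 2.1. The order

For a nonnegative vector $x$, padded with zeros when necessary, let $T_l(x)$ be the sum of its $l$ largest entries. If $x$ and $x'$ have equal sums and $T_l(x)\ge T_l(x')$ for all $l$, then $x$ *majorises* $x'$, written $x\succeq x'$. A function is *Schur-convex* if it is symmetric and preserves this order.

On integer vectors the order is generated by permutations and by the transfers $(i,j)\to(i+1,j-1)$, $i\ge j\ge1$, between two cells [8]. It is thus the notion of imbalance used in [5], except that a transfer may now empty a group.

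Let $C_n(P)$ list, in decreasing order, the multiplicities of the distinct values in a sample of size $n$ from $P$.

DEFINITION 1. *We write $P\succeq P'$, and use the same symbol for their laws, if $\mathrm E\,g(C_n(P))\ge\mathrm E\,g(C_n(P'))$ for every $n$ and every Schur-convex $g$.*

This is stochastic majorisation in the sense of [8, Chapter 11]. By Strassen's theorem [13], it means that for each $n$ the samples can be coupled so that $C_n(P)\succeq C_n(P')$. The order is preserved by mixing.

We use Rinott's theorem [12]: if $g$ is Schur-convex and $x$ is multinomial $(n,p)$, then

$$f(p)=\mathrm E\,g(x)\tag{2.1}$$

is a Schur-convex polynomial in $p$. Conversely, every continuous Schur-convex function on a simplex is the uniform limit of its Bernstein polynomials, which have the form (2.1).

### 2.2. Three monotone moves

Call a random move on configurations *monotone* if its transition operator preserves Schur-convexity.

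LEMMA 1. *The following moves are monotone: (a) deleting a uniformly chosen item; (b) adding an item to the cell of a uniformly chosen item; (c) adding an item to the $r$th largest cell, which may be empty.*

PROOF. For (a) and (b), let $x$ arise from $x'$ by a transfer $(i,j)\to(i+1,j-1)$. The two cells involved have the same total in $x$ and in $x'$. We can therefore couple the moves so that both affect the same outside cell, or both affect this pair.

In the first case the results still differ by a transfer. In the second the pairs still have equal totals. After (a), the larger member is at least $i$ for $x$ and at most $i$ for $x'$. After (b) the same holds with $i+1$ in place of $i$. So the order is kept.

For (c), let $x\succeq x'$ be in decreasing order. The move raises $T_l(x)$ by one exactly when $x_l\le x_r$. The order could therefore fail at $l$ only if $l<r$, $T_l(x)=T_l(x')$, $x'_l=x'_r$ and $x_l>x_r$. But the first three conditions give $x_l\le x'_l$ and $x_{l+1}+\dots+x_r\ge(r-l)x'_l$, which force $x_r=x_l$. □

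Bufetov and Gorin [2] prove an analogue of (a) for the Young graph, and point out the simpler case that we need.

## 3. The thinning inequality

THEOREM 1. *Let $M\ge1$ be any random integer, $\tau>0$ and $0<q\le1$. Given $M$, let $M_q-1$ be binomial $(M-1,q)$. Then*

$$\mathrm D(M_q,\tau/q)\succeq\mathrm D(M,\tau).$$

*If $M$ is a constant $m\ge2$ and $1/q$ is replaced by a larger factor, the inequality fails for all sufficiently small $\tau$.*

We derive this from an infinitesimal version. Throughout the section $m=N+1\ge2$, and $f$ is a continuous Schur-convex function on the simplex with $m$ coordinates. For $j\le m$, let $F_j(\tau)$ be the mean of $f$ under $\mathrm{Dir}_j(\tau,\dots,\tau)$, padded with zeros.

PROPOSITION 1. *For all $m\ge2$ and $\tau>0$,*

$$0\le-\tau F_m'(\tau)\le(m-1)\{F_{m-1}(\tau)-F_m(\tau)\}.\tag{3.1}$$

The upper bound is the substantial part. Let $\psi$ be the digamma function and $\varepsilon(x)=x\{\log x-\psi(x)\}$, and put

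$$w(p)=w_0-\tau\sum_{i=1}^m\log(mp_i),\qquad w_0=N-m\varepsilon(\tau)+\varepsilon(m\tau).$$

Then $N-w$ is $\tau$ times the derivative in $\tau$ of the Dirichlet log-density. So $\mathrm E\,w(\beta)=N$ for $\beta\sim\mathrm{Dir}_m(\tau,\dots,\tau)$, and the upper bound in (3.1) is equivalent to

$$\mathrm E\,w(\beta)f(\beta)\le NF_N(\tau).\tag{3.2}$$

These inequalities are preserved by uniform limits in $f$, so we may assume that $f$ has the form (2.1). The proof of (3.2) will depend on the size of

$$t=\tau^2/(1+m\tau).$$

### 3.1. Tilting a single weight

Let $\alpha$ be the Beta$(\tau,N\tau)$ density, which is that of $\beta_1$. Write $y=1-s$ and

$$h(s)=\mathrm E f(s,y\beta'),\qquad \beta'\sim\mathrm{Dir}_N(\tau,\dots,\tau),$$

so that $F_m=\int h\alpha$. Integrals without limits are over $(0,1)$. Note that $(sy\alpha)'=\tau(1-ms)\alpha$.

LEMMA 2. *Let $k$ be continuous on $(0,1)$ and $\alpha$-integrable, with $\int k\alpha=0$. Define*

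$$R_k(s)=\frac1{sy\alpha(s)}\int_s^1k\alpha.$$

*If $R_k$ is nondecreasing, then $\int kh\alpha\ge0$. If $k$ is convex, then $R_k$ is nondecreasing.*

PROOF. Let $f_j$ denote the partial derivatives of $f$. We have $yh'(s)=\mathrm E[\sum_{j\ge2}\beta_j(f_1-f_j)\mid\beta_1=s]$. Integration by parts and exchangeability give

$$\int kh\alpha=\int R_k\,sy\alpha\,h'=\tfrac12\sum_{j\ge2}\mathrm E\,\beta_1\beta_j\{R_k(\beta_1)-R_k(\beta_j)\}(f_1-f_j).$$

The expectations exist because $R_k\,sy\alpha$ is bounded. Schur-convexity gives $(\beta_1-\beta_j)(f_1-f_j)\ge0$, and the first claim follows.

For a constant $\kappa$, the function $(R_k-\kappa)sy\alpha$ vanishes at both endpoints and has derivative $-\{k+\kappa\tau(1-ms)\}\alpha$. If $k$ is convex, the set where this derivative is positive is an interval. So the function cannot be positive at one point and negative at a later one. Since $\kappa$ is arbitrary, $R_k$ is nondecreasing. □

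For $N\ge2$, let $\alpha_-$ and $h_-$ be defined like $\alpha$ and $h$ with $N-1$ in place of $N$. Then $F_N=\int h_-\alpha_-$ and

$$\alpha_-=(1-N^{-2})\,c\,y^{-\tau}\alpha,\qquad c=\frac{\Gamma(b)^2}{\Gamma(b-\tau)\Gamma(b+\tau)}\le1,\qquad b=1+N\tau.\tag{3.3}$$

Lemma 2 yields the two elementary monotonicity properties

$$F_m'\le0,\qquad F_m\le F_{m-1}.\tag{3.4}$$

The first holds because $F_m'=m\,\mathrm{Cov}(\log\beta_1,h(\beta_1))$ and $-\log s$ is convex.

The second is clear for $m=2$, and we proceed by induction. The function $p\mapsto f(s,yp)$ is Schur-convex, so the induction hypothesis gives $h_-\ge h$. Since $\alpha_-/\alpha$ is convex, $F_N\ge\int h\alpha_-\ge\int h\alpha$.

### 3.2. Few atoms: a comparison of Markov chains

LEMMA 3. *If $w(p)\ge m-1/\max_ip_i$ throughout the open simplex, then (3.2) holds.*

PROOF. Let $f$ correspond to $g$ as in (2.1), with $n\ge2$. Let $\pi$ be the law of the cell counts $x$ under $\mathrm{Dir}_m(\tau,\dots,\tau)$, and $\rho$ their law under $\mathrm{Dir}_N(\tau,\dots,\tau)$. Put

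$$w_n(x)=\mathrm E[w(\beta)\mid x]=\text{const}-\tau\sum_j\psi(x_j+\tau).$$

We must show that $\pi(w_ng)\le N\rho(g)$.

We use two variants of the down-and-up chains on partitions studied in [10], and the usual comparison argument for monotone chains. For $j\in\{N,m\}$, the kernel $K_j$ deletes a uniformly chosen item, leaving ranked counts $z$. It then adds an item to the cell of rank $r$ with probability proportional to $z_r+\tau I\{r\le j\}$. By Lemma 1, $K_j$ is monotone.

The chain $K_m$ is the Gibbs sampler for $\pi$, and so is reversible. On configurations with at most $N$ occupied cells, $K_N$ is the Gibbs sampler for $\rho$. From every state $K_N$ can reach the one-group configuration, where it can stay. Hence $K_N^lg\to\rho(g)$ as $l\to\infty$.

Put $L_j=n(n-1+j\tau)(K_j-I)$. It suffices to prove that

$$\pi(w_nL_Ng)\ge0\quad\text{for all Schur-convex }g,\tag{3.5}$$

for then $\pi(w_nK_N^lg)$ increases with $l$ from $\pi(w_ng)$ to $N\rho(g)$.

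Let $x^{ij}$ result from moving an item from cell $i$ to cell $j$. Let $x^{i*}$ result from removing an item from cell $i$ and placing it in a cell that is then smallest. Set $d_i(x)=g(x)-g(x^{i*})$. Then $d_i(x)\ge0$ and $g(x)-g(x^{ij})\le d_i(x)$. The generator $L_m$ performs $x\to x^{ij}$ at rate $x_i(x_j+\tau)$, and

$$L_Ng=L_mg+\tau\sum_ix_id_i.$$

Moreover,

$$w_n(x)-w_n(x^{ij})=\frac\tau{x_j+\tau}-\frac\tau{x_i-1+\tau}.$$

We now use reversibility, counting each edge from its more unbalanced end:

$$\pi(w_nL_mg)=-\tau\sum_x\pi(x)\sum_ix_i\sum_{j:\,x_j<x_i-1}\Big(1-\frac{x_j+\tau}{x_i-1+\tau}\Big)\{g(x)-g(x^{ij})\}.$$

Let $\bar p_j=(x_j+\tau)/(n+m\tau)$ be the posterior mean of $\beta_j$. The coefficients in the innermost sum add up to at most

$$\sum_{j=1}^m\Big(1-\frac{\bar p_j}{\max_i\bar p_i}\Big)=m-\frac1{\max_i\bar p_i}\le w(\bar p)\le w_n(x),$$

where the last step is Jensen's inequality. Thus $\pi(w_nL_mg)\ge-\tau\pi(w_n\sum_ix_id_i)$, which is (3.5). □

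LEMMA 4. *The hypothesis of Lemma 3 holds if $m\ge3$ and $t>2/5$.*

PROOF. Put $u=m\max_ip_i$ and $v=u-1\ge0$. The arithmetic–geometric mean inequality, applied to the other coordinates, gives

$$-\sum_i\log(mp_i)\ge-\log u-N\log(1-v/N)\ge v-\log u+\frac{v^2}{2N}.$$

The standard bounds $1/2<\varepsilon(x)<1/2+1/(12x)$ then show that $w(p)-m+m/u$ is at least

$$\Delta=-\frac{m+1}2-\frac m{12\tau}+\frac mu+\tau(v-\log u)+\frac{\tau v^2}{2N},$$

which increases with $\tau$. The condition $t>2/5$ implies $\tau>1.47$ for $m=3$, $\tau>1.8$ for $m=4$, and $\tau>2m/5$ always.

The tangents at $u=5/3$ give $1/u\ge0.84-0.36v$ and $v-\log u\ge0.4v-0.111$. Hence

$$\Delta\ge0.186-0.492v+0.367v^2\quad(m=3),\qquad \Delta\ge0.475-0.72v+0.3v^2\quad(m=4).$$

For $m\ge5$ we have $\Delta\ge m\varphi(u)-17/24+v^2/5$, where $\varphi(u)=1/u-1/2+\frac25(v-\log u)$. From $v-\log u\ge v^2/(2u)$ we get $\varphi(u)\ge u/5+6/(5u)-9/10>0$. So we may replace $m$ by 5, and then replace the convex function $\varphi$ by its tangent at $u=2$. This gives $\Delta\ge0.15-0.25v+0.2v^2$.

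All three quadratics have negative discriminant. □

### 3.3. Many atoms: an induction step

In this subsection $N\ge2$ and $t\le2/5$. Define

$$\sigma=\frac\tau{1+m\tau},\quad\bar\sigma=1-\sigma,\quad\theta=(1-t)\bar\sigma^\tau,\quad\eta=t\sigma\bar\sigma^{\tau-1},\quad\gamma=\theta+(N-1)\eta.$$

Thus $t=\tau\sigma$ and $\sigma/\bar\sigma=\tau/b$. Let $\ell(s)=\theta s+\eta y$, so that $\ell(1/N)=\gamma/N$.

LEMMA 5. *We have $\ell(s)\ge sy^\tau$ on $(0,1)$, and $\gamma\le c$.*

PROOF. The function $s^\sigma y^{\bar\sigma}$ is largest at $s=\sigma$. Together with the weighted arithmetic–geometric mean inequality, this gives

$$\ell(s)=\bar\sigma^\tau\{(1-t)s+t\sigma y/\bar\sigma\}\ge(\sigma^\sigma\bar\sigma^{\bar\sigma})^\tau s^{1-t}y^t\ge s^ty^{\tau-t}s^{1-t}y^t=sy^\tau.$$

Next, $\gamma=\bar\sigma^\tau\{1-t(1+\tau)/b\}$. Using $\log(1+x)\ge2x/(2+x)$, we find

$$-\frac{\log\gamma}{\tau^2}\ge\frac2{2b+\tau}+\frac{1+\tau}{b(b+\tau)}.$$

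With $B=b-1/2$, the bound $\psi'(x)\le1/(x-1/2)$ gives

$$-\frac{\log c}{\tau^2}=\int_{-1}^1(1-|u|)\psi'(b+u\tau)\,\mathrm du\le\frac1B+\frac{\tau^2}{6B(B^2-\tau^2)}.$$

Since $1/B-2/(2b+\tau)=(1+\tau)/\{B(2b+\tau)\}$, it remains to check that

$$\frac{b+\tau}{2b+\tau}+\frac{\tau^2(b+\tau)}{6(1+\tau)(B^2-\tau^2)}\le\frac Bb.$$

We have $b+\tau\le2(B+\tau)$ and $B-\tau\ge b/2$. So the left side is at most $1/2+\tau/(4b)+2\tau/(3b)$. The right side is $1/2+N\tau/(2b)\ge1/2+\tau/b$. □

Define a linear operator on powers of $y$ by

$$\mathcal Ay^j=\tau^{-1}y^j\{(j+1)(j+m\tau)y-(j-1)(j+N\tau)\}.$$

LEMMA 6. *There is a linear combination $H$ of $1$, $y$ and $y^\tau$ such that, on $(0,1)$,*

$$\mathcal AH\le y/s+\gamma(\tau-1)y^{1-\tau},\tag{3.6}$$

$$\theta y^{-\tau}+H\ge1.\tag{3.7}$$

PROOF. *Case $\tau\le1$.* Take $H=\kappa\sigma y-\delta$, with

$$\kappa=\tfrac12+\tfrac{10}3\tau-\tfrac{11}6\tau^2,\qquad\delta=\tau(1-\tau)/N.$$

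Then $\mathcal AH=2\kappa y^2-\delta(N+my)\le2\kappa y^2-\tau(1-\tau)(1+y)$. Since $\gamma\le1$ and $y^{1-\tau}\le y+\tau s$, inequality (3.6) follows from

$$1/s+2\kappa s-2\kappa\ge(1-\tau)(1-2\tau).$$

The left side is at least $1-(\sqrt{2\kappa}-1)^2$, and $2\kappa\ge1$. So it suffices that $2\kappa\le(1+\sqrt{3\tau-2\tau^2})^2$. This is equivalent to

$$36(3-2\tau)-\tau(11-5\tau)^2=(1-\tau)(108-85\tau+25\tau^2)\ge0,$$

which is true.

For (3.7), use $\bar\sigma^{-\tau}\le1+t/\bar\sigma$ and $\sigma/\bar\sigma\le1/3$ to get

$$1-\theta\le t\Big\{2+\frac{\sigma(1-2\tau)}{\bar\sigma+t}\Big\}\le t\Big\{2+\frac{1-\tau}3\Big\}.$$

Also $\delta/\sigma\le(1-\tau)(1+3\tau)/2$. Adding these bounds gives $1-\theta+\delta\le\kappa\sigma$. Furthermore,

$$\frac{\theta\tau}\sigma=\theta(1+m\tau)\ge1+3\tau-2\tau^2-\frac{\tau(1-\tau)}3=\kappa+\frac{(1-\tau)(3-\tau)}6\ge\kappa.$$

Therefore $\theta y^{-\tau}+H\ge\theta(1+\tau s)+\kappa\sigma(1-s)-\delta\ge1$.

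*Case $\tau>1$.* Put $Z=y^\tau$ and take $H=\delta Z$, where now $\delta=4t/(2+t)\le2/3$. Bernoulli's inequality gives $\gamma\ge\theta\ge(1-t)^2\ge9/25$. Substituting $m=2\tau/\delta-\tau/2-1/\tau$, we obtain

$$\frac sy\mathcal AH=4Z\Big\{\tau s-\frac{\tau(\tau-1)s^2}{2y}\Big\}+\delta sy^{\tau-1}\Big\{\Big(1-\frac2\tau\Big)y+(\tau-1)\Big(\frac\tau2+\frac1\tau\Big)s\Big\}.$$

By Taylor's formula the first expression in braces is at most $1-Z$, so the first term is at most 1.

For the second term, use $1-2/\tau\le(\tau-1)/5$ and $\tau/2+1/\tau\le3\tau/2$. It is then at most

$$\delta(\tau-1)sy^{-\tau}\cdot y^{2\tau-1}\Big(\frac y5+\frac{3\tau s}2\Big).$$

Now $y^{2\tau-1}(y+2\tau s)\le1$ and $\tau sy^{2\tau-1}\le1/4$. So the factor after the dot is at most $1/5+11/40<1/2$. As $\delta/2\le1/3<\gamma$, we have (3.6).

For (3.7), suppose first that $t\le0.29$. Then $\theta_0=(1-t)^2\ge1/2$ and $\delta\ge1-\theta_0$, whence

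$$\theta/Z+\delta Z-1\ge(1-Z)\{\theta_0-(1-\theta_0)Z\}/Z\ge0.$$

If $0.29\le t\le0.4$, it suffices to show $4\theta\delta\ge1$. We have $\sigma\le3/11$: use $\sigma\le\tau/(1+3\tau)$ when $\tau\le3/2$, and $\sigma=t/\tau$ otherwise. Hence $\bar\sigma^\tau\ge(8/11)^{11t/3}\ge e^{-1.17t}$, and

$$4\theta\delta\ge\frac{16t(1-t)e^{-1.17t}}{2+t}.$$

The right side is log-concave in $t$. It exceeds $1.02$ at $t=0.29$ and $1.001$ at $t=0.4$, so it exceeds 1 in between. □

LEMMA 7. *Let $m\ge3$ and $t\le2/5$. If, for this $\tau$, the upper bound in (3.1) holds with $m-1$ in place of $m$ for all $f$, then it holds for $m$.*

PROOF. We single out a size-biased weight. Its density $\tilde\alpha=ms\alpha$ is Beta$(\tau+1,N\tau)$, and $F_m=\int h\tilde\alpha$ by symmetry. The hypothesis, applied to $p\mapsto f(s,yp)$, gives $\tau\partial_\tau h\ge-(N-1)(h_--h)$. Therefore

$$\tau F_m'\ge\int h\,\tau\partial_\tau\tilde\alpha-(N-1)\int(h_--h)\tilde\alpha.$$

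Here $h_--h\ge0$ by (3.4). By Lemma 5 and (3.3),

$$(N-1)\tilde\alpha\le(N^2-1)\ell y^{-\tau}\alpha=(N^2/c)\,\ell\alpha_-.$$

Because $\ell$ is affine, symmetry gives $\int\ell h_-\alpha_-=\ell(1/N)F_N$. With $\Lambda=N\gamma/c\le N$, it follows that

$$\tau F_m'+\Lambda(F_N-F_m)\ge\int kh\alpha,\qquad k=\frac{\tau\partial_\tau\tilde\alpha}\alpha+(N^2-1)\ell y^{-\tau}-\Lambda.\tag{3.8}$$

We have $\int k\alpha=0$. Since $F_N\ge F_m$ and $\Lambda\le N$, Lemma 2 will complete the proof once we show that $R_k$ is nondecreasing.

Up to an affine function of $s$,

$$k/m=\tau s(\log s+N\log y)+(N-1)(\theta sy^{-\tau}+\eta y^{1-\tau}).$$

Differentiating twice gives

$$\begin{aligned}\frac{y^2k''}{m\tau}&=\frac{y^2}s-N(1+y)+(N-1)y^{-\tau}\big[\theta\{1+\tau+(1-\tau)y\}+\eta(\tau-1)y\big]\\&=\mathcal A(\theta y^{-\tau}-1)+\frac ys+\gamma(\tau-1)y^{1-\tau}.\end{aligned}\tag{3.9}$$

Let $G=\theta y^{-\tau}-1+H$, with $H$ from Lemma 6. Choose $R$ with $R'=mG/y$, and set $k_0=-(sy\alpha R)'/\alpha$. The function $sy\alpha R$ vanishes at both endpoints, because $R$ is bounded near $s=0$, $R=O(y^{-\tau})$ near $s=1$, and $N\ge2$. Thus $\int k_0\alpha=0$ and $R_{k_0}=R$. By (3.7), $R$ is nondecreasing.

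A term $y^j$ in $G$ contributes to $k_0$, up to an affine function,

$$m\{(1+m\tau/j)y^{j+1}-(1+N\tau/j)y^j\}\quad(j\ne0),\qquad m\tau(my-N)\log y\quad(j=0).$$

Consequently $y^2k_0''/(m\tau)=\mathcal AG$. By (3.6) and (3.9), $k-k_0$ is convex. So $R_k=R_{k-k_0}+R$ is nondecreasing by Lemma 2. □

### 3.4. Completing the argument

PROOF OF PROPOSITION 1. The lower bound is in (3.4). For $m=2$, the duplication formula gives

$$w\ge w_0=\tau\{\psi(\tau+1)-\psi(\tau+1/2)\}>0.$$

Then (3.2) follows from $f\le f(1,0)$ and $\mathrm E\,w(\beta)=1$. Now fix $\tau$ and use induction on $m\ge3$. Lemmas 3 and 4 apply when $t>2/5$, and Lemma 7 applies when $t\le2/5$. □

PROOF OF THEOREM 1. By conditioning we may take $M=m$, the case $m=1$ being trivial. Let $f$ be as in (2.1). For $0<u\le1$, let $J$ be binomial $(m-1,u)$ and put $\Phi(u)=\mathrm EF_{J+1}(\tau/u)$. For any function $\chi$,

$$u\,\frac{\mathrm d}{\mathrm du}\mathrm E\chi(J)=\mathrm E\,J\{\chi(J)-\chi(J-1)\}.$$

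Writing $\tau_u=\tau/u$, we therefore have

$$-u\Phi'(u)=\mathrm E\big[\tau_uF'_{J+1}(\tau_u)+J\{F_J(\tau_u)-F_{J+1}(\tau_u)\}\big].$$

The integrand vanishes for $J=0$, and is otherwise nonnegative by Proposition 1. Hence $\Phi(q)\ge\Phi(1)$, as required.

For the last statement, two observations from $\mathrm D(m,\tau)$ differ with probability $(m-1)\tau/(1+m\tau)$. Under $\mathrm D(M_q,\kappa\tau)$ this probability is asymptotic to $q\kappa(m-1)\tau$ as $\tau\to0$. If $\kappa>1/q$, the second is the larger for small $\tau$, which contradicts the order. □

## 4. Ordering the generalised Dirichlet processes

THEOREM 2. *Let $a,a'\in(0,\infty)$ and $\lambda,\lambda'\in(0,\infty]$. If $a\le a'$ and $\lambda\le\lambda'$, then*

$$\mathrm{GDP}(a,\lambda)\succeq\mathrm{GDP}(a',\lambda')\qquad\text{and}\qquad\mathrm S(a,\lambda)\succeq\mathrm S(a',\lambda').$$

*In particular, $\mathrm{GDP}(a,\lambda)$ is more unbalanced than the Dirichlet process with parameter $aP_0$.*

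*Conversely, if $\mathrm{GDP}(ra,r\lambda)\succeq\mathrm{GDP}(ra',r\lambda')$ for every $r>0$, then $a\le a'$ and $\lambda\le\lambda'$.*

PROOF. Let $\lambda'<\infty$ first. Thinning a Poisson$(\lambda')$ variable with $q=\lambda/\lambda'$ gives a Poisson$(\lambda)$ variable. Theorem 1 and (3.4) therefore give

$$\mathrm S(a,\lambda)\succeq\mathrm S(a,\lambda')\succeq\mathrm S(a',\lambda').$$

To pass to the truncated law, let $U_\lambda$ have density $\lambda e^{\lambda u}/(e^\lambda-1)$ on $(0,1)$. For $j\ge0$,

$$\mathrm E\,\frac{e^{-\lambda U_\lambda}(\lambda U_\lambda)^j}{j!}=\frac{\lambda^{j+1}}{(j+1)!\,(e^\lambda-1)}.$$

Thus $\mathrm{GDP}(a,\lambda)$ is the mixture of the laws $\mathrm S(aU_\lambda,\lambda U_\lambda)$. The variables $U_\lambda$ increase with $\lambda$ in likelihood ratio, so they can be coupled with $U_\lambda\le U_{\lambda'}$. The result for the shifted priors now applies conditionally.

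Infinite values of the Poisson parameter follow by taking limits. Indeed, given $M$, a partition of the sample into $j\le M$ groups of sizes $n_1,\dots,n_j$ has probability

$$\frac{\prod_{i=1}^{j-1}(M-i)\tau}{\prod_{i=1}^{n-1}(M\tau+i)}\prod_{l=1}^j\prod_{i=1}^{n_l-1}(\tau+i),$$

by formula (6.5) of [5]. As $\lambda\to\infty$ we have $\tau\to0$ and $M\tau\to a$ in probability, so this tends to the corresponding probability for the Dirichlet process.

For the converse, take $r=1$. The probability that all $n$ observations coincide tends to $\lambda/(e^\lambda-1)$ as $n\to\infty$, read as zero when $\lambda=\infty$. The order therefore forces $\lambda\le\lambda'$.

Next, the weights of $\mathrm{GDP}(ra,r\lambda)$ are normalised Gamma$(a/\lambda,1)$ variables. When $\lambda=\infty$ they are the normalised jumps of a Gamma process with Lévy measure $ra\,x^{-1}e^{-x}\mathrm dx$. In either case, as $r\to\infty$, their sum before normalisation is asymptotic in probability to $ra$, and their maximum to $\log r$. So the largest weight is asymptotic to $(\log r)/(ra)$. The order compares the largest relative frequencies, and hence their limits, the largest weights. This forces $a\le a'$. □

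REMARK 1. The common factor $r$ has a natural meaning. It amounts to running the compound Poisson process of [5, Section 2] for a time $r$ before normalising. We do not claim that $a\le a'$ is necessary for a comparison at a single value of $r$.

REMARK 2. Theorem 2 cannot be strengthened to say that the weights of the first prior are obtained by merging those of the second. Suppose this were possible for $\mathrm{GDP}(a,\lambda)$ and $\mathrm{GDP}(a,2\lambda)$, for all $a$ and $\lambda$. As $a\to\infty$ the weights become uniform on $M$ and $M'$ atoms, and in a limiting coupling $M$ would divide $M'$. For large $\lambda$ the ratio $M'/M$ is close to 2 with high probability, so $M'$ would be even with probability close to one. This is false.

## 5. Consequences for samples and mean parameters

COROLLARY. *Let $P\sim\mathrm{GDP}(a,\lambda)$ and $P'\sim\mathrm{GDP}(a',\lambda')$, with $a\le a'$ and $\lambda\le\lambda'\le\infty$.*

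1. *For every $n$, the samples can be coupled so that the first has no more groups than the second and, simultaneously for all $l$, has at least as many items in its $l$ largest groups.*
2. *The weights can be coupled so that those of $P$ majorise those of $P'$ almost surely.*
3. *If $\zeta$ is a $P_0$-integrable function with values in $\mathbb R^d$ and $\phi:\mathbb R^d\to\mathbb R$ is convex, then*

$$\mathrm E\,\phi\Big(\int\zeta\,\mathrm dP\Big)\ge\mathrm E\,\phi\Big(\int\zeta\,\mathrm dP'\Big).$$

PROOF. Part 1 is Theorem 2 combined with Strassen's theorem.

For part 2, the vector $C_n(P)/n$ converges almost surely in $\ell^1$ to the ranked weights, and likewise for $P'$. Divide the couplings of part 1 by $n$ and take a weak limit in the compact space $[0,1]^\infty\times[0,1]^\infty$. The partial sum inequalities are preserved.

For part 3, suppose first that $\phi$ is Lipschitz. The function $p\mapsto\mathrm E\phi(\sum_ip_i\zeta(\xi_i))$ is symmetric and convex, hence Schur-convex, and it is Lipschitz in $\ell^1$. Apply Theorem 2 to its values at $C_n/n$ and let $n\to\infty$. A general $\phi$ is an increasing limit of Lipschitz convex functions. □

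Part 3 extends the variance comparison of [5] to all convex functions. It also extends the monotonicity theorem of [7] from the boundary $\lambda=\infty$ to both parameters of the GDP.

REMARK 3. The order is preserved by mixing, so other common priors for $M$ are covered. Let $A>0$ be random, and let $M-1$ be Poisson$(A/\tau)$ given $A$. Then $\mathrm D(M,\tau)$ is more unbalanced than the Dirichlet process with random strength $A$. In particular, a negative binomial prior for $M-1$ is compared in this way with a Gamma prior for the strength, of the kind used in [3].

These results are consistent with the conditional comparisons of [5] and [6]. For a given number of groups, a larger $\tau$ does favour more even sizes. At fixed $a$, however, the accompanying reduction in the number of groups outweighs this gain. Replacing a Dirichlet process by a GDP with the same $a$ cannot raise the prior expectation of the entropy of the cluster sizes, or of any other Schur-concave index of diversity. To raise such an expectation, one must increase $a$ as well.
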